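# Comparison of two populations: invariance theorems without eigengaps, fixed order or rotation invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test whether two high-dimensional covariance estimators carry the same multiplicative perturbation of order $k$ when the two noise spectra are unknown. Mariétan and Morgenthaler showed that the leading eigenvalues and angles behave as for order $1$, provided that $k$ is fixed, the spikes are distinct and the noise is rotation invariant. We prove an invariance theorem that needs none of these three hypotheses. Spikes may be equal or nearly equal and may have unrelated sizes, $k$ may grow almost linearly with the dimension $m$, and rotations are replaced by signed permutations together with a flatness condition. The theorem yields a statistic whose null law is asymptotically $\chi^2_{k(k+1)}$ for every configuration of detectable spikes, when $k=o(\sqrt m)$ and the noise is rotation invariant or the spike space is delocalized. For the largest spike we also find the necessary and sufficient condition for the original form of invariance.

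## 1. Introduction

When the number of variables $m$ is comparable to the number of observations, the leading eigenvalues and eigenvectors of a covariance estimator are biased. Random matrix theory describes the bias. A test of equality of two populations also needs the joint fluctuations of the eigenvalues and of the angles between the two sets of eigenvectors. With dependent observations, these depend on a noise spectrum that is not known in advance.

Mariétan and Morgenthaler (2020a) found the fluctuations for one spike and rotation invariant noise. The invariance theorems of Mariétan and Morgenthaler (2020b) transfer them to a fixed number of distinct spikes. That paper ends with two open difficulties: equal spikes, and noise that is not rotation invariant. Its sequel (2020c) studies another statistic for spikes much larger than $\sqrt m$, and supports its use with equal spikes by simulation.

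For rotation invariant noise, first-order limits are due to Benaych-Georges and Nadakuditi (2011). Huang (2014) allows growing rank. Ding and Ji (2023) obtain optimal rates at fixed rank, also near the detection threshold, but no limit laws.

Fluctuation results mostly concern data built from independent entries. Bai and Yao (2008) and Bao, Ding, Wang and Wang (2022) treat finitely many, possibly multiple, spikes in one sample. Wang and Qin (2026) treat the outlier eigenvalues of separable models. Cai, Han and Pan (2020), Diaconu (2021) and Hu, Yang and Han (2024) let the number of spikes grow, again in one sample. For two samples of independent observations, Zhang, Zheng, Pan and Zhong (2020) use eigenvalues, Silin and Fan (2020) compare eigenspaces by resampling, and Xu, Wen and Feng (2026) compare finitely many distinct components of size $m$. We know of no two-sample limit law for eigenvalues and angles that is uniform in the gaps between spikes and allows unknown noise spectra, even for $k=2$.

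Section 2 gives the hypotheses and the test. Section 3 states the invariance theorems and Section 4 the tools. All proofs are in Appendix A.

## 2. Statistical test

### 2.1 Hypotheses

We observe $\hat\Sigma_X=P_X^{1/2}W_XP_X^{1/2}$ and $\hat\Sigma_Y=P_Y^{1/2}W_YP_Y^{1/2}$ and test $H_0:P_X=P_Y$. The group index is omitted in statements that apply to each group. The perturbation is deterministic:
$$P=I_m+U(\Theta-I_k)U^\top,\qquad \Theta=\operatorname{diag}(\theta_1\ge\dots\ge\theta_k),\qquad\theta_k>1,$$
where $U=(u_1,\dots,u_k)$ has orthonormal columns. All of $k,\Theta,U$ may depend on $m$. We write $\Pi=UU^\top$ and $\tau=m^{-1}\operatorname{tr}$, and denote the operator and Frobenius norms by $\|\cdot\|$ and $\|\cdot\|_F$. Fix $\delta\in(0,1)$ and, for each group, $\lambda_*\in[\delta,1/\delta]$.

**Assumption 2.1.** $W_X$ and $W_Y$ are independent and positive semidefinite, and each satisfies the following.

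- **(N1)** The law of $W$ is unchanged under conjugation by signed permutation matrices.
- **(N2)** With probability tending to one, $\|W\|\le(1-\delta)\lambda_*$ and $\tau(W^2)-\tau(W)^2\ge\delta$.
- **(N3)** With $R(z)=(z-W)^{-1}-\tau\big((z-W)^{-1}\big)I$, for every $p\ge1$,
$$m^{p/2}\oint_{|z|=\lambda_*}\Big(\frac1m\sum_i|R_{ii}(z)|^p+\frac1{m^2}\sum_{i\ne j}|R_{ij}(z)|^p\Big)|dz|=O_p(1).$$

Given (N2), the other two conditions hold for every rotation invariant $W$. They also hold when the noise variables are independent copies of a symmetric, possibly non-Gaussian, time series under the moment conditions of Lemma 4.1.

**Assumption 2.2 (detectability).** With probability tending to one,
$$\tau\big(W((1+\delta)\lambda_*-W)^{-1}\big)\ge 1/(\theta_k-1).$$

This places the predicted position of the smallest outlier at or above $(1+\delta)\lambda_*$. Nothing else is required of the spikes.

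Let $(\hat\theta_s,\hat u_s)$, $s\le k$, be the leading eigenpairs of $\hat\Sigma$. Let $\hat\mu$ be the empirical distribution of its other $m-k$ eigenvalues, and $\mu$ that of the eigenvalues of $W$. We use the corrected estimator of Mariétan and Morgenthaler,
$$\hat{\hat\theta}_s=1+\Big(\int\frac{\lambda}{\hat\theta_s-\lambda}\,d\hat\mu\Big)^{-1}.$$
It is convenient to work with reciprocals: $x_s=1/\theta_s$, $\hat x_s=1/\hat{\hat\theta}_s$, $\Xi=\operatorname{diag}(x_s)$ and $\hat\Xi=\operatorname{diag}(\hat x_s)$.

**Definition 2.1.** For $\nu=\mu$ or $\hat\mu$ and $0\le x<1$, let $w(x)\in[0,1/\max\operatorname{supp}\nu)$ solve $\int(1-w\lambda)^{-1}d\nu=1/(1-x)$. Put
$$h_x(\lambda)=\frac{\lambda/(1-w(x)\lambda)}{\int\lambda'/(1-w(x)\lambda')\,d\nu(\lambda')}-1,\qquad g_x=(1-x)h_x,\qquad r_{x,y}=-\frac{g_x-g_y}{x-y},$$
with $r_{x,x}$ defined by continuity. These functions have $\nu$-integral zero. Put also $c(x,y)=\int h_xh_y\,d\nu$ and $c(x)=c(x,x)$.

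### 2.2 The case of distinct spikes

The *general angle* and the *double angle* are
$$\hat\alpha_s^2=\sum_{t\le k}\langle\hat u_s,u_t\rangle^2,\qquad\hat\alpha_{XY,s}^2=\sum_{t\le k}\langle\hat u_{X,s},\hat u_{Y,t}\rangle^2.$$
Let $\tilde\theta_s,\tilde\alpha_s^2,\tilde\alpha_{XY,s}^2$ be the eigenvalue and angles obtained from the same noise with the order-one perturbation $I+(\theta_s-1)u_su_s^\top$. The result that we improve is the following.

**Theorem 2.1** (Mariétan and Morgenthaler, 2020b). *Let $H_0$ hold, with rotation invariant noise and fixed $k$. Let each spike be detectable and equal to $p_s\theta$ or $p_s\theta_0$, with fixed distinct $p_s$, fixed $\theta_0$ and $\theta\to\infty$. Then $\hat\theta_s-\tilde\theta_s=O_p(\theta_{\max(s,2)}/m)$, and both $\hat\alpha_s^2-\tilde\alpha_s^2$ and $\hat\alpha_{XY,s}^2-\tilde\alpha_{XY,s}^2$ are $O_p(1/(\theta_sm))$.*

The order-one statistics fluctuate on the scales $\theta_s/\sqrt m$ and $1/(\theta_s\sqrt m)$. We call an eigenvalue or an angle *invariant* if its difference from the order-one version is $o_p$ of the corresponding scale.

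### 2.3 Generalization

Eigenvectors of close spikes mix, so we replace the individual statistics by $k\times k$ matrices. In each group let $B$ have columns $(\hat{\hat\theta}_s+c(\hat x_s))^{1/2}\hat u_s$, with $c$ computed from $\hat\mu$. With $M=B_X^\top B_Y$, define
$$\mathbf R=B^\top\Pi B-\hat\Xi^{-1},\qquad\mathbf A=M\hat\Xi_YM^\top-\hat\Xi_X^{-1},\qquad\mathbf S=M\hat\Xi_Y^2M^\top-I_k .$$
These are centred matrix versions of the general angle, the double angle and the ratio of the spikes. Both $\mathbf A$ and $\mathbf S$ are observable.

### 2.4 Test statistic $T$

Define the symmetric $2\times2$ matrix $\Gamma(x,y)$ by
$$\begin{aligned}
\Gamma_{11}&=\textstyle\int(g_y^X)^2d\nu_X+\int(g_x^Y)^2d\nu_Y+(x-y)^2c_Y(x)c_X(y),\\
\Gamma_{12}&=\textstyle\int g_y^Xr^X_{x,y}\,d\nu_X-\int g_x^Yr^Y_{x,y}\,d\nu_Y+(x-y)c_Y(x)c_X(y),\\
\Gamma_{22}&=\textstyle\int(r^X_{x,y})^2d\nu_X+\int(r^Y_{x,y})^2d\nu_Y+c_X(x)c_Y(y)+c_Y(x)c_X(y).
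\end{aligned}$$
Write $\hat\Gamma$ for its value at $\nu=\hat\mu$, and set
$$T=\frac m2\sum_{s,t=1}^kz_{st}^\top\,\hat\Gamma(\hat x_{X,s},\hat x_{X,t})^{-1}z_{st},\qquad z_{st}=\begin{pmatrix}\mathbf S_{st}-\hat x_{X,t}\mathbf A_{st}\\ \mathbf A_{st}\end{pmatrix}.$$
Computing $T$ requires only $\hat\Sigma_X$, $\hat\Sigma_Y$ and $k$.

**Theorem 2.2.** *Let $H_0$ and Assumptions 2.1 and 2.2 hold. Suppose that*
$$\kappa:=\sum_{i=1}^m\Pi_{ii}^2\to0,$$
*or that both noises are rotation invariant and $k=o(\sqrt m)$. Then*
$$\sup_{y}\big|\mathbb P(T\le y)-\mathbb P(\chi^2_{k(k+1)}\le y)\big|\to0 .$$

**Remark 2.1.**

1. The sequence $\Theta$ is arbitrary, so the convergence is uniform over all detectable spike configurations.
2. We always have $\kappa\ge k^2/m$. If $\max_i\Pi_{ii}=O(k/m)$, then $\kappa\to0$ is equivalent to $k=o(\sqrt m)$.
3. Without rotation invariance the condition on $\kappa$ cannot be omitted. Take $k=1$, $u_1=e_1$, $\theta_1\to\infty$, and $m$ observations per group with i.i.d. bounded symmetric noise entries of variance $1$ and fourth moment $m_4$. By Theorem 3.1 the first entry of $z_{11}$ is $(W_X-W_Y)_{11}+o_p(m^{-1/2})$. Thus $T$ is bounded below by a variable converging to $\frac12(m_4-1)\chi_1^2$. This effect of localized spikes is known from Bai and Yao (2008).

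**Proposition 2.1 (power).** *Let $k$ be fixed and Assumption 2.1 hold. Let $P_X,P_Y$ have order $k$ and bounded spikes, each satisfying Assumption 2.2 for both noises. Then $T\to\infty$ in probability whenever*
$$\sqrt m\,\big(\|\Pi_X-\Pi_Y\|^2+\|U_X^\top(P_X^{-1}-P_Y^{-1})U_X\|\big)\to\infty .$$

The quantity in parentheses vanishes only when $P_X=P_Y$.

## 3. Theorems

### 3.1 Notation and definition

In this section $\nu=\mu$, and each function of Definition 2.1 is evaluated at the noise matrix of its group. Set
$$\mathsf a_{x,y}=r^X_{x,y}+r^Y_{x,y}+h^X_xh^Y_y+h^Y_xh^X_y,\qquad
\mathsf d_{x,y}=g^X_y-g^Y_x+(x-y)h^Y_xh^X_y,$$
and $\mathsf s_{x,y}=\mathsf d_{x,y}+y\,\mathsf a_{x,y}$. The definition of $r$ gives $\mathsf a_{y,x}=\mathsf a_{x,y}^\top$ and $\mathsf s_{y,x}=\mathsf s_{x,y}^\top$.

For such a family $\phi_{x,y}$ of $m\times m$ matrices, let $[\phi]$ be the $k\times k$ matrix
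$$[\phi]_{st}=u_s^\top\phi_{x_s,x_t}u_t .$$
This entry involves only spikes $s$ and $t$, so it is unchanged when other spikes are added or removed.

Let $\varepsilon=\sqrt{k/m}$ if both noises are rotation invariant. Otherwise let $\varepsilon=k^\eta\sqrt{k/m}$ for an arbitrary fixed $\eta>0$.

### 3.2 Invariant Matrix Theorem

**Theorem 3.1.** *Let $H_0$ and Assumptions 2.1 and 2.2 hold, and let $\varepsilon\to0$.*

1. *Uniformly in $s\le k$, with $\lambda_s$ denoting the $s$th largest eigenvalue,*
$$\boxed{\hat{\hat\theta}_s=\lambda_s\Big(\Theta^{1/2}\big(I+\tfrac12[g_x+g_y]\big)\Theta^{1/2}\Big)\big(1+O_p(\varepsilon^2)\big).}$$
2. *There is a random orthogonal matrix $O$ such that $\|O\hat\Xi_XO^\top-\Xi\|=O_p(\varepsilon)$ and*
$$\boxed{\|O\mathbf R_XO^\top-[r^X]\|+\|O\mathbf AO^\top-[\mathsf a]\|+\|O\mathbf SO^\top-[\mathsf s]\|=O_p(\varepsilon^2).}$$

After one change of basis, each entry is therefore governed by a perturbation of order at most two. For fixed $k$ the error is $O_p(1/m)$, as in Theorem 2.1, but it depends on no gap and no ratio of spikes.

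### 3.3 Invariant Eigenvalue, Angle and Double Angle Theorem

Define
$$\mathfrak r_s=\sum_{t\le k,\ t\ne s}\frac{\theta_t}{|\theta_s-\theta_t|}\in[0,\infty].$$
This is the part of the relative rank of Jirak and Wahl (2018) that comes from the other spikes.

**Theorem 3.2.** *Let $H_0$ and Assumptions 2.1 and 2.2 hold.*

1. *If $\mathfrak r_s=o(\sqrt m)$, then*
$$\boxed{\hat\theta_s-\tilde\theta_s=O_p\Big(\frac{\theta_s\mathfrak r_s}m\Big),\qquad\hat\alpha_s^2-\tilde\alpha_s^2=O_p\Big(\frac{k+\mathfrak r_s}{\theta_sm}\Big).}$$
*If also $k=o(\sqrt m)$, the second bound holds for $\hat\alpha^2_{XY,s}-\tilde\alpha^2_{XY,s}$ as well.*
2. *Suppose that $\|u_1\|_\infty\le1/2$ or that the noises are rotation invariant. Then $\hat\theta_1$, $\hat\alpha_1^2$ and $\hat\alpha^2_{XY,1}$ are all invariant if and only if*
$$\boxed{k+\mathfrak r_1=o(\sqrt m).}$$

**Remark 3.1.** For the spikes of Theorem 2.1 we have $\mathfrak r_s=O(1)$ and $\theta_1\mathfrak r_1=O(\theta_2)$, so its three bounds follow. For fixed $k$, the largest spike is invariant exactly when $\sqrt m\,(1-\theta_2/\theta_1)\to\infty$. With a fixed relative gap, it is invariant exactly when $k=o(\sqrt m)$.

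## 4. Tools for the proofs

### 4.1 Conventions

Rescale each $W$ so that $\lambda_*=1$. Condition on the orbits of $W_X$ and $W_Y$ under signed permutations, or on their spectra in the rotation invariant case. After discarding an event of arbitrarily small probability, we may assume that:

- $\mu_X,\mu_Y$ are deterministic and satisfy the inequalities in (N2) and Assumption 2.2;
- (N1) holds, and the quantity in (N3) has expectation at most $C_p$ for every $p$.

Positive constants $C,c_0$ may change from line to line and depend only on $\delta$ and the $C_p$. Rotation invariant noise allows us to replace $U$ by $k$ columns of the discrete Hartley matrix, whose entries are at most $\sqrt{2/m}$ in modulus. Then $\kappa\le4k^2/m$, and $\|u_1\|_\infty\le1/2$ for $m\ge8$.

The function $x(w)=1-1/\int(1-w\lambda)^{-1}d\mu$ satisfies $x(0)=0$, $x'\ge c_0$ and $1-x\ge\delta$ on $[0,1/(1+\delta)]$. By Assumption 2.2 its image contains $J=[0,x_k]$. On a convex complex neighbourhood of fixed width it is analytic and bounded with $\operatorname{Re}x'\ge c_0$, hence injective with a Lipschitz inverse. So for some constant $\varsigma>0$, the function $w$ extends analytically to
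$$\Omega=\{z:\operatorname{dist}(z,J)<2\varsigma\},\qquad\text{with }|w|\le1/(1+\delta/2).$$
Decreasing $\varsigma$ if necessary, $h,g,r$ are analytic and bounded for $x,y\in\Omega$ and $|\lambda|\le1+\delta/4$.

The matrix $\hat\Sigma$ has the spectrum of $W$ plus a positive semidefinite matrix of rank at most $k$. By interlacing, $\hat\mu$ is supported in $[0,\|W\|]$ and lies within Kolmogorov distance $O(k/m)$ of $\mu$. When $k/m\to0$, the preceding statements therefore hold for $\hat\mu$, and all these functions change by $O(k/m)$ uniformly.

Let $\mathcal F$ consist of the matrices
$$f(W_X),\qquad f'(W_Y),\qquad f(W_X)f'(W_Y),\qquad f'(W_Y)f(W_X),$$
where $f,f'$ are real polynomials bounded by $1$ on the unit disc and $\int f\,d\mu_X=\int f'd\mu_Y=0$. We also regard these four types as elements of the orthogonal sum
$$\mathbb H=L^2(\mu_X)\oplus L^2(\mu_Y)\oplus L^2(\mu_X\otimes\mu_Y)\oplus L^2(\mu_Y\otimes\mu_X),$$
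with inner product $\langle\cdot,\cdot\rangle$. Transposition exchanges the last two summands.

Then $\Gamma$ is the Gram matrix of $(\mathsf d,\mathsf a)$ in $\mathbb H$. Since $\mathsf d$ has no component in the third summand,
$$\det\Gamma(x,y)\ge(1-y)^2c_X(y)\,c_X(x)\,c_Y(y)\ge c_0\quad\text{on }J^2 .$$
Here $c(x)\ge c_0$ follows from (N2) and $\partial_\lambda h_x\ge c_0$. We choose $\varsigma$ so small that $\Gamma^{-1}$ is analytic and bounded on $\Omega^2$.

### 4.2 Characterization of the eigenstructure

In each group put $f_j(\lambda)=\frac12(1+\delta/4)^{-j/2}(\lambda^j-\tau(W^j))$ for $j\ge1$. Let $F_\ell$ run through the $f_i(W_X)$, the $f_j(W_Y)$ and their products in both orders. Each $F_\ell$ is a multiple of an element of $\mathcal F$, and the multipliers are summable. We call $E_\ell=U^\top F_\ell U$ a *letter*.

A *word of degree $p$* is a product $D_0E_{\ell_1}D_1\cdots E_{\ell_p}D_p$ with complex diagonal $D_i$ of norm at most $1$. Given $\varrho>0$, a *series* is a sum of words with coefficients $a_j$ and degrees $p_j$ such that $\sum_j|a_j|\varrho^{p_j}<\infty$. We view it as a function of the letters, taken as free variables of norm at most $\varrho$ that respect transposition. Its norm $|\cdot|$ is the infimum of that sum over all representations.

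The series form a Banach algebra, being a quotient of a weighted $\ell^1$ algebra, and this algebra is closed under transposition. Suppose that $\phi$ is a function of one noise matrix, or a product of one function of each, with the analyticity and bounds of Section 4.1. Taylor expansion in $\lambda$ shows that $U^\top\phi U$ is a multiple of $I$ plus a linear series of norm at most $C\varrho$. The multiple is zero if the functions are centred under $\mu$.

**Theorem 4.1.** *Let $H_0$ hold, let $\varrho$ be a sufficiently small constant, and let $k/m\to0$. For $\nu=\mu$, and for each value of $\nu=\hat\mu$, there are series $Z,\mathcal N,\mathcal R,\mathcal G$ for each group and series $\mathcal A,\mathcal S$. They have bounded norms, satisfy $|Z-\Xi|\le\varsigma/2$ and $|\mathcal N-I|\le1/2$, and have the following properties.*

1. *For $\nu=\hat\mu$, on the event $\sup_\ell\|E_\ell\|\le\varrho$, there is a real matrix $V$ for each group with*
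$$ZV=V\hat\Xi,\quad V^\top\mathcal NV=I,\quad\mathbf R=V^\top\mathcal RV,\quad\mathbf A=V_X^\top\mathcal AV_X,\quad\mathbf S=V_X^\top\mathcal SV_X .$$
*Moreover $\mathcal G$ is symmetric, and the $\hat{\hat\theta}_s$ are the eigenvalues of $\Theta^{1/2}\mathcal G\Theta^{1/2}$.*
2. *For $\nu=\mu$, the constant terms of $Z$ and $\mathcal N$ are $\Xi$ and $I$. Up to terms of degree at least two,*
$$\mathcal R=[r],\qquad\mathcal A=[\mathsf a],\qquad\mathcal S=[\mathsf s],\qquad\mathcal G=I+\tfrac12[g_x+g_y].$$
3. *The versions for $\mu$ and $\hat\mu$ differ by $O(k/m)$ in norm.*

The series $Z$ is a matrix root of the $k\times k$ outlier equation of Benaych-Georges and Nadakuditi (2011). Such roots are classical in the theory of matrix polynomials (Gohberg, Lancaster and Rodman, 1982). Working with $Z$ avoids any division by a gap.

### 4.3 Lemmas on the noise

**Lemma 4.1.** *Assume (N2). Then (N1) and (N3) hold in each of the following cases.*

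1. *$W$ is rotation invariant.*
2. *$W=n^{-1}\mathbf X\mathbf X^\top$ with $m=O(n)$, where the rows $\xi_i\in\mathbb R^n$ of $\mathbf X$ are i.i.d. and symmetric, and for all $p$ and all deterministic $a,A$,*
$$\|\xi_1^\top a\|_{L^p}\le C_p\|a\|,\qquad\|\xi_1^\top A\xi_1-\mathbb E\,\xi_1^\top A\xi_1\|_{L^p}\le C_p\sqrt n\,\|A\|.$$

Case 2 includes linear images, under a matrix of bounded norm, of independent symmetric variables with bounded moments of every order.

In the next three lemmas, $F,F',\dots$ belong to $\mathcal F$, and $D,D',\dots$ are deterministic diagonal matrices of norm at most $1$. We write $E=U^\top FU$, $Q=UDU^\top$ and $\mathring Q=Q-\tau(Q)I$. All bounds are uniform in these choices.

**Lemma 4.2.** *For deterministic unit vectors $a,b$ we have $\|a^\top Fb\|_{L^p}\le C_pm^{-1/2}$. Moreover*
$$\|\tau(F)\|_{L^2}+\|\tau(FF'^\top)-\langle F,F'\rangle\|_{L^2}\le C/m.$$
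*If a real random matrix $N$ is invariant in law under signed permutations and $A$ is deterministic, then*
$$\mathbb E\big|\operatorname{tr}\big((N-\tau(N)I)A\big)\big|^2\le C\,\mathbb E\|N\|^2\Big(\frac{\|A\|_F^2}m+\sum_i|A_{ii}|^2\Big).\tag{4.1}$$

Let $\gamma_{ij}$, $1\le i,j\le m$, be independent centred Gaussian processes on $\mathbb H$ with covariance $\langle\cdot,\cdot\rangle$. Put $F^\gamma_{ij}=(\gamma_{ij}(F)+\gamma_{ji}(F^\top))/\sqrt{2m}$. This family is rotation invariant, satisfies $(F^\top)^\gamma=(F^\gamma)^\top$, and has covariance
$$m\,\mathbb E\,F^\gamma_{ij}F'^\gamma_{ln}=\delta_{il}\delta_{jn}\langle F,F'\rangle+\delta_{in}\delta_{jl}\langle F,F'^\top\rangle.\tag{4.2}$$

**Lemma 4.3.** *Let $\mathcal C$ be a product of traces of the form $\operatorname{tr}(F\mathring QF'\mathring Q'\cdots)$, with $p$ factors from $\mathcal F$ in total. Let $\mathcal C^\gamma$ be the same expression in the Gaussian family. Then $|\mathbb E\,\mathcal C|\le C_p(k/m)^{p/2}$. If $\kappa\le1$, then*
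$$|\mathbb E\,\mathcal C-\mathbb E\,\mathcal C^\gamma|\le C_p\,\kappa^{1/4}(k/m)^{p/2}.$$

Anderson and Farrell (2014) showed that signed permutations can stand in for rotations in asymptotic freeness. The partition expansion in our proof is the one used in traffic theory (Male, 2020). For unitarily invariant matrices and finitely many linear functionals, Gaussian limits are in Benaych-Georges, Cébron and Rochet (2016).

**Lemma 4.4.** *For all $k$ and $p$, $\mathbb E\operatorname{tr}(EE^\top)^p\le C_pk(k/m)^p$. Also $\mathbb E\|E\|=O(\varepsilon)$. If $\kappa\le1$, then*
$$\mathbb E\,|\operatorname{tr}(EDE'D'E''D'')|\le Ck^2m^{-3/2}.$$

## 5. Conclusion

In matrix form, invariance survives equal spikes, growing order and the loss of rotation invariance, and it gives a test with a single chi-square calibration. Three limitations remain.

- The order $k$ is known, and the outliers stay a fixed distance from the noise spectrum.
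- The converse in Theorem 3.2 concerns the largest spike only.
- The range $k=o(\sqrt m)$ is optimal for the invariance of the individual statistics. We do not claim that a differently centred test could not go beyond it.

## Appendix A. Proofs

### A.1 Lemmas on the noise

**Proof of Lemma 4.1.** Condition (N1) is clear. For (N3) we work on the event in (N2).

In case 1, condition on the spectrum. By polarization, $a^\top R(z)b$ is a combination of quadratic forms of a bounded traceless matrix in uniform unit vectors. Concentration on the sphere makes it subgaussian on the scale $m^{-1/2}$.

In case 2, fix $i\ne j$ and let $\mathbf X'$ be $\mathbf X$ without these two rows. The $\{i,j\}$ block of $(z-W)^{-1}$ is the inverse of
$$zI_2-n^{-1}(\xi_a^\top A\xi_b)_{a,b\in\{i,j\}},\qquad A=z(z-n^{-1}\mathbf X'^\top\mathbf X')^{-1}.$$
The matrix $A$ is independent of $\xi_i,\xi_j$, and $\|A\|\le1/\delta$ on our event. So the displayed matrix is a multiple of $I_2$ plus an error of $L^p$ norm $O(n^{-1/2})$. Its inverse is bounded. The adjugate formula then shows that $R_{ij}$ and $R_{ii}-R_{jj}$ are $O(m^{-1/2})$ in $L^p$. Averaging over $j$ gives the same bound for $R_{ii}$. ∎

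**Proof of Lemma 4.2.** Let $F$ first be a function of one noise matrix. Cauchy's formula, (N3) and exchangeability give $\|F_{ij}\|_{L^p}\le C_pm^{-1/2}$ for all $i,j$. This bounds $\sum_ia_ib_iF_{ii}$. In the off-diagonal part, insert independent random signs using (N1). Hypercontractivity for Rademacher polynomials of degree two bounds its $L^p$ norm by
$$C_p\Big\|\Big(\sum_{i\ne j}a_i^2b_j^2F_{ij}^2\Big)^{1/2}\Big\|_{L^p}\le C_pm^{-1/2}.$$
For a product $f(W_X)f'(W_Y)$, condition on $W_X$ and apply this to the vectors $f(W_X)a$ and $b$.

Next let $A,A'\in\mathcal F$ be functions of $W_X$, and let $G,G'\in\mathcal F$ be functions of $W_Y$. In
$$\operatorname{tr}(AGA'G')=\sum A_{ij}G_{jl}A'_{ln}G'_{ni},$$
group the terms by the set of values that occur an odd number of times among $i,j,l,n$. Different groups are orthogonal, by sign changes of $W_X$. There are at most $m^{2u}$ sets of size $2u$, and each carries $O(m^{2-u})$ terms of $L^2$ norm $O(m^{-2})$. Hence the trace is bounded in $L^2$. The same count applies to $\operatorname{tr}(AG)$.

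Every $\tau(FF'^\top)$ equals $\langle F,F'\rangle$ plus bounded multiples of normalized traces of these two forms. To see this, merge cyclically adjacent functions of the same matrix and centre the resulting products.

In (4.1), off-diagonal terms with different unordered index pairs are orthogonal, and $\mathbb EN_{12}^2\le\mathbb E\|N\|^2/(m-1)$. The variables $N_{ii}-\tau(N)$ are exchangeable with sum zero, so their covariance matrix has norm at most $C\,\mathbb E\|N\|^2$. ∎

**Proof of Lemma 4.3.** Write $m^{p/2}\mathcal C$ as a sum over $\mathbf i\in\{1,\dots,m\}^{2p}$. Each term is a product of $p$ entries of matrices $\sqrt mF$ and $p$ entries of matrices $\mathring Q$. Let $\ker\mathbf i$ be the partition of the $2p$ positions by equal values.

By (N1), the expectation of the first product is a function $\beta(\ker\mathbf i)$ that vanishes unless all blocks have even size. It is bounded by Lemma 4.2. Möbius inversion on the partitions with even blocks gives $\beta(\ker\mathbf i)=\sum_\pi\beta^\circ(\pi)$, summed over such partitions $\pi$ that refine $\ker\mathbf i$. Here $|\beta^\circ|\le C_p$, and $\beta^\circ=\beta$ on pairings. Thus
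$$m^{p/2}\,\mathbb E\,\mathcal C=\sum_\pi\beta^\circ(\pi)\,q(\pi),$$
where $q(\pi)$ sums the product of the $\mathring Q$ entries over all $\mathbf i$ that are constant on the blocks of $\pi$.

View the blocks as vertices and the matrices $\mathring Q$ as edges. If some vertex carries a single loop and nothing else, then $q(\pi)=0$ because $\operatorname{tr}\mathring Q=0$. Otherwise each summation index occurs in at least two factors. Cauchy–Schwarz, applied to one index at a time, bounds $|q(\pi)|$ by the product of the $\ell^2$ norms of the factors. Since $\|\mathring Q\|_F\le\sqrt k$, we get $|q(\pi)|\le k^{p/2}$. This proves the first claim.

Now let $\kappa\le1$. The diagonal of $\mathring Q$ has $\ell^2$ norm at most $\kappa^{1/2}$, and its $i$th row has norm at most $\Pi_{ii}^{1/2}+k/m\le2\kappa^{1/4}$. Suppose that $\pi$ has a block of size at least four.

- If this vertex carries a loop, use the bound on the diagonal for that factor.
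- If not, sum over all other indices first. At least four row norms remain, and we bound one of them by $2\kappa^{1/4}$.

In both cases $|q(\pi)|\le2\kappa^{1/4}k^{p/2}$.

Finally let $\pi$ be a pairing. It arranges the matrices $F$ in cycles. Average their product over the $m^p$ indices $\mathbf i$ that are constant on its blocks. All but a fraction $O(1/m)$ of these have kernel $\pi$, so
$$\beta(\pi)=\mathbb E\prod_{\text{cycles}}m^{-\text{length}/2}\operatorname{tr}(\text{product along the cycle})+O(1/m),$$
with transposes according to orientation. All factors are bounded in every $L^{p'}$. By Lemma 4.2, a cycle of length one gives a factor that is $O(m^{-1/2})$ in $L^2$. So does a cycle of length at least three. A cycle of length two gives the corresponding inner product in (4.2), up to $O(1/m)$ in $L^2$. Hence $\beta(\pi)$ is within $O(m^{-1/2})=O(\kappa^{1/4})$ of the coefficient of $q(\pi)$ in Wick's formula for $m^{p/2}\mathbb E\,\mathcal C^\gamma$. ∎

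**Proof of Lemma 4.4.** Put $y=k^{-1}\mathbb E\operatorname{tr}(EE^\top)^p$. Expand $\operatorname{tr}(F\mathring\Pi F^\top\mathring\Pi)^p$, where $\mathring\Pi=\Pi-(k/m)I$. Its expectation is $O((k/m)^p)$ by Lemma 4.3, and the term without scalar factors is $\operatorname{tr}(EE^\top)^p$.

A term with $1\le j<2p$ scalar factors is $\pm(k/m)^j$ times the trace of a product of $k\times k$ contractions, at least $2p-2j$ of which are $E$ or $E^\top$. The term with $j=2p$ is at most $k(k/m)^p$. Hölder's inequality gives
$$y\le C_p\sum_{j=1}^p(k/m)^jy^{1-j/p},$$
so $y\le C_p(k/m)^p$. Taking $p\ge1/(2\eta)$ bounds $\mathbb E\|E\|$ in the general case.

For rotation invariant noise, $a^\top Fb$ is subgaussian on the scale $m^{-1/2}$, as in Lemma 4.1, with conditioning for products. A $1/4$-net of the unit sphere of $\mathbb R^k$ gives $\mathbb E\|E\|\le C\sqrt{k/m}$.

For the last claim, expand $\operatorname{tr}(F\mathring QF'\mathring Q'F''\mathring Q'')$ in the same way. Its $L^2$ norm is $O((k/m)^{3/2})$ by Lemma 4.3. Terms with two or three scalar factors are at most $k^3/m^2\le k^2m^{-3/2}$. A term with one scalar factor is at most
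$$(k/m)\,|\operatorname{tr}(U^\top FF'U\,D'E''D'')|,$$
up to relabelling. Summing (4.1) over $A=u_tu_s^\top$ gives $\mathbb E\|U^\top FF'U-\tau(FF')I\|_F^2\le C\kappa$. Both $\sum_s|E''_{ss}|$ and $\|E''\|_F$ have $L^2$ norm $O(k/\sqrt m)$. So this term has expectation $O(k^2m^{-3/2})$. ∎

### A.2 Characterization of the eigenstructure

**Proof of Theorem 4.1.** The construction works for either choice of $\nu$, provided that $\hat x_s=x(1/\hat\theta_s)$ and $B$ are computed with the same $\nu$.

**A: Scalar identities.** Definition 2.1 gives
$$1+xh_x=\frac{1-x}{1-w(x)\lambda},\qquad x(1+h_x)=w(x)\lambda\,(1+xh_x).\tag{A.1}$$
Define $n=n_{x,y}$ and $r'=r'_{x,y}$ by
$$(1+xh_x)(1+h_y)=(1+xc(x,y))(1+n),\qquad h_xh_y=c(x,y)(1+n)-r'.\tag{A.2}$$
Then $1+n$ is the function $\lambda/((1-w(x)\lambda)(1-w(y)\lambda))$ normalized to have integral one. So $n$ and $r'$ are symmetric in $x,y$. From (A.2), $n+xr'=xh_x+h_y$. Exchanging $x$ and $y$ and subtracting shows that $r'=r$. Hence
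$$n=xh_x+h_y-xr=yh_y+h_x-yr.\tag{A.3}$$

**B: The matrix root.** From now on, contour integrals run over $\operatorname{dist}(z,J)=\varsigma$ and include the factor $1/(2\pi i)$. For $|Z-\Xi|\le\varsigma/2$, the Neumann series gives $|(z-Z)^{-1}|\le2/\varsigma$. Put
$$H=\oint U^\top h_z(W)U\,(z-Z)^{-1}dz,$$
$$\phi\{Z,Z'\}=\oint\!\!\oint(z-Z^\top)^{-1}\,U^\top\phi_{z,z'}U\,(z'-Z')^{-1}dz\,dz'.$$
If $Zv=xv$ and $Z'v'=yv'$, then $v^\top\phi\{Z,Z'\}v'=v^\top U^\top\phi_{x,y}Uv'$. In particular $\phi\{\Xi,\Xi\}=[\phi]$.

As a function of $Z$, the series $H$ has norm and Lipschitz constant at most $C(\varrho+k/m)$. For small $\varrho$, the map $Z\mapsto(I+(I-\Xi)H)^{-1}\Xi$ is therefore a contraction of the ball $|Z-\Xi|\le\varsigma/2$. Let $Z$ be its fixed point, so that
$$\Xi=Z+(I-\Xi)HZ,\qquad|Z-\Xi|\le C(\varrho+k/m).\tag{A.4}$$

Evaluate at the actual letters, where $Z$ is real. Put
$$\mathcal H=\oint h_z(W)U(z-Z)^{-1}dz,\qquad\Psi=U+\mathcal H,\qquad\Phi=U+\mathcal HZ.$$
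Equation (A.1) gives $\Psi Z=W\Phi\,w(Z)$. We also have $P^{-1}\Phi=\Psi Z$: the components orthogonal to $U$ are identical, and the components along $U$ agree by (A.4). Therefore
$$\hat\Sigma\,P^{-1/2}\Phi\,w(Z)=P^{-1/2}\Phi .$$
The matrix $\Phi$ has rank $k$, since $U^\top\Phi=I+HZ$. Thus $w(Z)^{-1}$ represents $\hat\Sigma$ on an invariant subspace of dimension $k$. Its eigenvalues have modulus greater than $1$, and $\hat\Sigma$ has at most $k$ eigenvalues above $\|W\|$. So this is the leading eigenspace.

By (A.4), $Z$ is invertible, so this space is also the range of $P^{1/2}\Psi$. Define $V$ by $B=P^{1/2}\Psi V$. Since $Z=x(w(Z))$, we obtain
$$ZV=V\hat\Xi,\qquad B\hat\Xi=P^{-1/2}\Phi V.\tag{A.5}$$

**C: One group.** By definition, $B^\top B=\hat\Xi^{-1}+c(\hat\Xi)$. Hence $V^\top\Phi^\top\Psi V=I+\hat\Xi c(\hat\Xi)$. Read entry by entry with the first identity in (A.2), this says
$$V^\top\mathcal NV=I,\qquad\mathcal N:=I+n\{Z,Z\}.$$
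The second identity in (A.2) then gives $V^\top\mathcal H^\top\mathcal HV=c(\hat\Xi)-V^\top r\{Z,Z\}V$. Since $B^\top(I-\Pi)B=V^\top(\mathcal H^\top\mathcal H-H^\top H)V$, we get
$$\mathbf R=V^\top\mathcal RV,\qquad\mathcal R:=r\{Z,Z\}+H^\top H .$$
Put $K=I+H$ and $\bar{\mathcal R}=K^{-\top}\mathcal RK^{-1}$. From $U^\top B=\Theta^{1/2}KV$,
$$\hat\Xi^{-1}=V^\top K^\top(\Theta-\bar{\mathcal R})KV.\tag{A.6}$$
Let $L=(I-\Xi\bar{\mathcal R})^{1/2}$, defined by the binomial series. Then $L^\top\Theta=\Theta L$, so $L^\top\Theta L=\Theta-\bar{\mathcal R}$. As $VV^\top=\mathcal N^{-1}$, the matrix (A.6) has the same eigenvalues as $\Theta^{1/2}\mathcal G\Theta^{1/2}$, where
$$\mathcal G:=LK\mathcal N^{-1}K^\top L^\top .$$

**D: Two groups.** Splitting $B_X^\top B_Y$ along $\Pi$ and $I-\Pi$ gives $M=V_X^\top K_X^\top(\Theta+\mathcal B)K_YV_Y$, with
$$\mathcal B=K_X^{-\top}\big((h^X_xh^Y_y)\{Z_X,Z_Y\}-H_X^\top H_Y\big)K_Y^{-1}.$$
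By (A.6), $\mathbf A=V_X^\top\mathcal AV_X$, where $K_X^{-\top}\mathcal AK_X^{-1}$ equals
$$(\Theta+\mathcal B)(\Theta-\bar{\mathcal R}_Y)^{-1}(\Theta+\mathcal B^\top)-\Theta+\bar{\mathcal R}_X .$$
Substituting $\Theta+\mathcal B=(\Theta-\bar{\mathcal R}_Y)+(\mathcal B+\bar{\mathcal R}_Y)$ turns this into
$$\bar{\mathcal R}_X+\bar{\mathcal R}_Y+\mathcal B+\mathcal B^\top+(\mathcal B+\bar{\mathcal R}_Y)(I-\Xi\bar{\mathcal R}_Y)^{-1}\Xi\,(\mathcal B+\bar{\mathcal R}_Y)^\top .$$
The unbounded matrix $\Theta$ has cancelled, and we use this last expression to define the series $\mathcal A$.

By (A.5), $M\hat\Xi_Y=V_X^\top\Psi_X^\top\Phi_YV_Y=V_X^\top\mathcal PV_Y$, where
$$\mathcal P=I+\mathsf p\{Z_X,Z_Y\},\qquad\mathsf p_{x,y}=h^X_x+yh^Y_y+yh^X_xh^Y_y.$$
Hence $\mathbf S=V_X^\top\mathcal SV_X$ with $\mathcal S:=\mathcal P\mathcal N_Y^{-1}\mathcal P^\top-\mathcal N_X$. This proves part 1.

**E: Linear terms.** Let $\nu=\mu$. For centred $\phi$, the series $\phi\{Z,Z'\}$ has no constant term and has linear term $[\phi]$. The linear term of $H$ is $[h_y]$. The claims for $\mathcal R$ and $\mathcal A$ follow. By (A.3), the linear terms of $\mathcal S$ and $\mathcal G$ are
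$$[\mathsf p_{x,y}+\mathsf p_{y,x}^\top-n^X-n^Y]=[\mathsf s],\qquad\big[h_x+h_y-n-\tfrac{x+y}2r\big]=\tfrac12[g_x+g_y].$$
This proves part 2.

Replacing $\mu$ by $\hat\mu$ changes the contraction in B, and hence its fixed point, by $O(k/m)$. All later operations are products, contour integrals, or inverses and square roots near $I$. They are Lipschitz in the algebra, which proves part 3. ∎

### A.3 Invariant Matrix Theorem

**Proof of Theorem 3.1.** By Lemma 4.4, $\sup_\ell\|E_\ell\|\le\sum_\ell\|E_\ell\|=O_p(\varepsilon)$. So Theorem 4.1 applies with probability tending to one, and terms of degree at least two contribute $O_p(\varepsilon^2)$. Replacing $\hat\mu$ by $\mu$ costs $O(k/m)=O(\varepsilon^2)$.

In the positive semidefinite order, $\mathcal G$ therefore lies between two multiples $1\pm O_p(\varepsilon^2)$ of $I+\frac12[g_x+g_y]$. Multiplying on both sides by $\Theta^{1/2}$ preserves this order, which gives part 1.

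The matrix $O=\mathcal N_X^{1/2}V_X$ is orthogonal, and $\mathcal N_X=I+O_p(\varepsilon)$. Hence
$$O\mathbf AO^\top=\mathcal N_X^{-1/2}\mathcal A\,\mathcal N_X^{-1/2}=[\mathsf a]+O_p(\varepsilon^2),$$
and likewise for $\mathbf R_X$ and $\mathbf S$. Finally $O\hat\Xi_XO^\top=\mathcal N_X^{1/2}Z_X\mathcal N_X^{-1/2}=\Xi+O_p(\varepsilon)$. ∎

### A.4 Invariant Eigenvalue, Angle and Double Angle Theorem

**Proof of Theorem 3.2.** Take $\nu=\mu$ and write $\mathfrak r=\mathfrak r_s$. For $t\ne s$ put $\omega_t=x_s/|x_t-x_s|$, so that $\sum_t\omega_t=\mathfrak r$. Weighting by these inverse gaps follows Jirak and Wahl (2018). Define
$$E(x)=U^\top h_x(W)U,\qquad\Delta(x)=\operatorname{diag}\Big(\frac{x_t-x}{x(1-x_t)}\Big),\qquad\bar E_{tt'}=\sum_\ell|(E_\ell)_{tt'}| .$$
By Lemma 4.2, $\|\bar E_{tt'}\|_{L^p}\le C_pm^{-1/2}$. The entries of $E(x)$ and of its derivative are at most $C\bar E_{tt'}$, uniformly in $x$ near $J$.

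With $\rho=1/w(x)$, (A.1) gives
$$(\Theta-I)^{-1}-U^\top W(\rho-W)^{-1}U=\frac x{1-x}\big(\Delta(x)-E(x)\big).$$
By the inertia formula for Schur complements, the number of eigenvalues of $\hat\Sigma$ above $\rho$ equals the number of negative eigenvalues of $\Delta(x)-E(x)$. The multiplicity of $\rho$ equals the nullity of this matrix. As in Section A.2, a null vector $v$ gives the eigenvector
$$\psi=P^{1/2}(1+h_x)Uv,\qquad\|\psi\|^2=x^{-1}v^\top U^\top(1+h_x)(1+xh_x)Uv.\tag{A.7}$$

**A: Eigenvalue.** Choose $L_m\to\infty$ with $L_m(1+\mathfrak r)=o(\sqrt m)$, and let $\mathcal I=\{x:|x/x_s-1|\le L_m/\sqrt m\}$. On $\mathcal I$ we have $|\Delta_t(x)|\asymp1/\omega_t$ for $t\ne s$, and $\Delta_t(x)<0$ exactly when $t<s$. Taking expectations shows that
$$\sum_{t\ne s}\omega_t\bar E_{ts}^2=O_p\Big(\frac{\mathfrak r}m\Big),\quad\sum_{t,t'\ne s}\omega_t\omega_{t'}\bar E_{tt'}^2=O_p\Big(\frac{\mathfrak r^2}m\Big),\quad\sum_{t'\le k}\sum_{t\ne s}\omega_t\bar E_{t't}^2=O_p\Big(\frac{k\mathfrak r}m\Big).\tag{A.8}$$

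Delete row and column $s$ from $\Delta-E$, and multiply on both sides by $\operatorname{diag}(\omega_t^{1/2})$. By the second bound, with probability tending to one the result has a bounded inverse and $s-1$ negative eigenvalues throughout $\mathcal I$. By the first bound, the remaining scalar Schur complement is
$$\sigma(x)=\sigma_0(x)+O_p(\mathfrak r/m),\qquad\sigma_0=\Delta_s-E_{ss},$$
uniformly on $\mathcal I$.

Both $\sigma$ and $\sigma_0$ are positive at the left end of $\mathcal I$ and negative at the right end. Counting negative eigenvalues gives $\hat\theta_s=1/w(\check x)$ and $\tilde\theta_s=1/w(\tilde x)$, with $\check x,\tilde x\in\mathcal I$ and $\sigma(\check x)=\sigma_0(\tilde x)=0$. Since $-\sigma_0'\asymp1/x_s$,
$$\check x-\tilde x=x_sO_p(\mathfrak r/m),\qquad\tilde x/x_s-1=O_p(m^{-1/2}).\tag{A.9}$$
As $w(x)\asymp x$ and $w'\asymp1$, the eigenvalue bound follows.

**B: General angle.** The same inverse bound shows that the unit null vector $v$ at $\check x$ is proportional to $e_s+\zeta$, with $\zeta_s=0$ and
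$$\sum_{t\ne s}\zeta_t^2/\omega_t=O_p(\mathfrak r/m).\tag{A.10}$$
In particular $\|\zeta\|^2=O_p(\mathfrak r^2/m)$. Cauchy–Schwarz with (A.8) and (A.10) gives, uniformly over letters and diagonal contractions $D,D'$,
$$\begin{gathered}v^\top DE_\ell D'v=(DE_\ell D')_{ss}+O_p(\mathfrak r/m),\\ \|E_\ell e_s\|=O_p\big(\sqrt{k/m}\big),\qquad\|E_\ell D(v-e_s)\|=o_p\big(\sqrt{k/m}\big).\end{gathered}\tag{A.11}$$
By (A.7), at $x=\check x$,
$$1-\hat\alpha_s^2=x\,\frac{v^\top U^\top h_x^2Uv-\|E(x)v\|^2}{v^\top U^\top(1+h_x)(1+xh_x)Uv}.$$
The formula for $1-\tilde\alpha_s^2$ has $x=\tilde x$, $v=e_s$, and $E_{ss}(x)^2$ in place of $\|E(x)v\|^2$. Using (A.9) and (A.11),
$$\theta_s(\hat\alpha_s^2-\tilde\alpha_s^2)=\frac{\sum_{t\ne s}E_{ts}(x_s)^2}{1+x_sc(x_s)}+O_p\Big(\frac{\mathfrak r}m\Big)+o_p\Big(\frac km\Big).\tag{A.12}$$
This proves the bound for the general angle, for any $k$.

**C: Double angle.** Let $k=o(\sqrt m)$, so that $\sup_\ell\|E_\ell\|=o_p(1)$. Let $\psi,v,E(x)$ refer to group $X$. By Section A.2, the leading eigenspace of $\hat\Sigma_Y$ is the range of $U\Theta^{1/2}+G$, where $G=(I-\Pi)\mathcal H_YK_Y^{-1}$. Modulo this space, $\psi$ equals $Nv$, with
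$$N=(I-\Pi)h^X_xU-G(I+E(x)).$$
The squared distance from $\psi$ to the space is therefore $v^\top\mathcal Q(x)v$, where
$$\mathcal Q(x)=N^\top N-N^\top G\,(I+\Xi G^\top G)^{-1}\Xi\,G^\top N .$$
Thus $1-\hat\alpha^2_{XY,s}=v^\top\mathcal Q(\check x)v/\|\psi\|^2$.

The products $N^\top N$, $N^\top G$ and $G^\top G$ are series. Their constant terms are $c_X(x)I+c_Y(\Xi)$, $-c_Y(\Xi)$ and $c_Y(\Xi)$, and their remaining parts have norm $O(\varrho)$. So $\mathcal Q(x)$ is a series of bounded norm, Lipschitz in $x$. Its constant term is diagonal, with entries
$$c_X(x)+\frac{c_Y(x_t)}{1+x_tc_Y(x_t)}.$$
Entry $t$ differs from entry $s$ by at most $C|x_t-x_s|\le C/\omega_t$.

By (A.10) and (A.11), replacing $v$ by $e_s$ in the constant and linear terms costs $O_p(\mathfrak r/m)$. The terms of higher degree contribute $O_p(k/m)$, by (A.11) applied to the first and last letter of each word.

When all letters are diagonal, the construction acts entry by entry. Hence the $(s,s)$ entries of the constant and linear terms of $\mathcal Q(x)$ coincide with those terms for the order-one perturbation. Together with (A.7) and (A.9), this completes the proof of part 1.

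**D: Converse.** Sufficiency in part 2 follows from part 1. For necessity, let $s=1$ and $F=h_{x_1}(W)$. By (N2) and Lemma 4.2,
$$(m-1)\,\mathbb EF_{12}^2=c(x_1)-\mathbb EF_{11}^2\ge c_0.$$
Orthogonality under sign changes and $\|u_1\|_\infty\le1/2$ give, for $t\ge2$,
$$\mathbb E\,E_{t1}(x_1)^2\ge\Big(1-2\sum_iu_{t,i}^2u_{1,i}^2\Big)\mathbb EF_{12}^2\ge c_0/m .$$
For deterministic weights $b_t\ge0$ put $Y=\sum_{t\ge2}b_tE_{t1}(x_1)^2$. The fourth moment bound of Lemma 4.2 and the Paley–Zygmund inequality give
$$\mathbb P\Big(Y\ge\frac{c_0}m\sum_tb_t\Big)\ge c_0.\tag{A.13}$$

If $\mathfrak r=o(\sqrt m)$ but $k\ne o(\sqrt m)$, then (A.12) and (A.13) with $b_t=1$ show that $\hat\alpha_1^2$ is not invariant.

Otherwise $\mathfrak r\ge a_0\sqrt m$ along a subsequence, for some $a_0>0$, where $\mathfrak r=\infty$ is allowed. For small $a,a'>0$, choose weights $b_t\le(a/a_0)\omega_t$ with $\sum_tb_t=a\sqrt m$. Put
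$$x=\tilde x(1-a'/\sqrt m),\qquad v=e_1+\zeta,\qquad\zeta_t=b_tE_{t1}(x_1)\quad(t\ge2).$$
There is a constant $L_0$, independent of $a$ and $a'$, such that with probability at least $1-c_0/2$,
$$|x/x_1-1|\le L_0/\sqrt m,\qquad\sum_{t,t'\ge2}b_tb_{t'}\bar E_{tt'}^2\le L_0^2a^2 .$$
On this event, $b_t\Delta_t(x)\le Ca(1/a_0+L_0)$ and $|\zeta^\top E(x)\zeta|\le CL_0aY$. For small $a$, we get $\zeta^\top(\Delta(x)-E(x))\zeta\le Y$. Also $\sigma_0(x)\le Ca'/\sqrt m$ and $\zeta^\top E(x)e_1=Y+O_p(1/m)$. Therefore
$$v^\top(\Delta(x)-E(x))v\le Ca'/\sqrt m-Y+O_p(1/m).$$
For small $a'$, (A.13) makes this negative with probability bounded away from zero. Then $\hat\theta_1>1/w(x)\ge\tilde\theta_1+c_0a'\theta_1/\sqrt m$, so $\hat\theta_1$ is not invariant. ∎

### A.5 The test

**Proof of Theorem 2.2.** By Section 4.1 we may assume $\kappa\to0$. Then $k=o(\sqrt m)$ and $\sup_\ell\|E_\ell\|=o_p(1)$.

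**A: The statistic as a trace.** Let $\Lambda(x,y)$ be the inverse of the Gram matrix of $(\mathsf s,\mathsf a)$. Since $\mathsf s=\mathsf d+y\mathsf a$, the $(s,t)$ summand of $T$ is the quadratic form of $\Lambda(\hat x_{X,s},\hat x_{X,t})$ at $(\mathbf S_{st},\mathbf A_{st})$, with $\nu=\hat\mu$.

Put $\mathcal Z_1=\mathcal S$, $\mathcal Z_2=\mathcal A$ and $\mathcal K(z)=(z-Z_X)^{-1}\mathcal N_X^{-1}$, and define
$$\mathcal T^\nu=\frac12\sum_{i,j=1}^2\oint\!\!\oint\Lambda_{ij}(z,z')\,\mathcal K(z)\mathcal Z_i\,\mathcal K(z')\mathcal Z_j\,dz\,dz'.$$
Theorem 4.1 gives $\mathcal K(z)=V_X(z-\hat\Xi_X)^{-1}V_X^\top$, so $T=m\operatorname{tr}\mathcal T^{\hat\mu}$.

The series $\mathcal T^\mu$ has deterministic coefficients and bounded norm, and it starts at degree two. Its quadratic part contributes
$$T_2=\frac m2\sum_{s,t}\big([\mathsf s]_{st},[\mathsf a]_{st}\big)\,\Lambda(x_s,x_t)\,\big([\mathsf s]_{st},[\mathsf a]_{st}\big)^\top .$$

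**B: Reduction to $T_2$.** By Lemma 4.4, the cubic part of $m\operatorname{tr}\mathcal T^\mu$ has $L^1$ norm $O(k^2/\sqrt m)$. By Hölder's inequality, a word of degree $p\ge4$ has trace at most $\varrho^{p-4}\sum_\ell\operatorname{tr}(E_\ell E_\ell^\top)^2$. These words therefore contribute $O_p(k^3/m)$.

The difference $\mathcal T^{\hat\mu}-\mathcal T^\mu$ has norm $O(k/m)$. We bound $m$ times its trace degree by degree.

- Its constant term has norm $O(k^2/m^2)$, because those of $\mathcal Z_1,\mathcal Z_2$ have norm $O(k/m)$. It contributes $O(k^3/m)$.
- Every word of degree one has trace at most $\sum_s\bar E_{ss}=O_p(k/\sqrt m)$. These words contribute $O_p(k^2/\sqrt m)$.
- Every word of degree $p\ge2$ has trace at most $\varrho^{p-2}\sum_\ell\|E_\ell\|_F^2=\varrho^{p-2}O_p(k^2/m)$. These words contribute $O_p(k^3/m)$.

These three bounds hold simultaneously for all words, so they apply although the coefficients are random. We conclude that
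$$T=T_2+O_p(k^2/\sqrt m)=T_2+o_p(k).$$

**C: The Gaussian model.** Let $T_2^\gamma$ be $T_2$ with each $F_\ell$ replaced by $F_\ell^\gamma$. By (4.2), the vectors $([\mathsf s]_{st},[\mathsf a]_{st})$, $s\le t$, become independent centred Gaussian vectors with covariance $(1+\delta_{st})\Lambda(x_s,x_t)^{-1}/m$. The $(s,t)$ and $(t,s)$ summands are equal. Each pair $s\le t$ thus contributes an independent $\chi_2^2$ variable, and $T_2^\gamma$ has exactly the law $\chi^2_{k(k+1)}$.

**D: Comparison.** Write $T_2=m\sum_ja_j\operatorname{tr}(F_jQ_jF_j'Q_j')$, with $F_j,F_j'\in\mathcal F$ and $\sum_j|a_j|\le C$. We may take this sum to be closed under complex conjugation. Each term splits as
$$\begin{aligned}m\operatorname{tr}(FQF'Q')={}&m\operatorname{tr}(F\mathring QF'\mathring Q')+\operatorname{tr}Q\,\operatorname{tr}(FF'\mathring Q')\\&+\operatorname{tr}Q'\,\operatorname{tr}(F'F\mathring Q)+\operatorname{tr}Q\,\operatorname{tr}Q'\,\tau(FF').\end{aligned}$$
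By (4.1), the two middle terms are $O(k\sqrt\kappa)$ in $L^2$. By Lemma 4.2, the last term is $\operatorname{tr}Q\operatorname{tr}Q'\langle F,F'^\top\rangle+O(k^2/m)$ in $L^2$. The same estimates hold for the Gaussian family, by (4.1), (4.2) and $\mathbb E\|F^\gamma\|^4\le C$. Therefore
$$T_2=t_0+S+o_p(k),\qquad T_2^\gamma=t_0+S^\gamma+o_p(k),$$
with the same deterministic $t_0$, where $S=m\sum_ja_j\operatorname{tr}(F_j\mathring Q_jF_j'\mathring Q_j')$.

By Lemma 4.3, each moment of $S/k$ is bounded and differs from that of $S^\gamma/k$ by $O(\kappa^{1/4})$. Both $S^\gamma/k$ and $(T_2^\gamma-k(k+1))/k$ are tight, so $(t_0-k(k+1))/k$ is bounded.

From any subsequence, extract a further one along which this last ratio converges and $k$ is constant or tends to infinity. Then $S^\gamma/k$ converges, with all its moments, to a normal law or to an affine image of a chi-square law. These laws are determined by their moments, so $S/k$ has the same limit. Hence $(T-k(k+1))/k$ and $(\chi^2_{k(k+1)}-k(k+1))/k$ have the same continuous limit law. Pólya's theorem gives the uniform convergence. ∎

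**Proof of Proposition 2.1.** Apply Sections A.2 and A.3 to each group with its own $U$ and $\Theta$. Since the spikes are bounded,
$$B=(U\Theta^{1/2}+\mathcal H_0)O+O_p(m^{-1/2}),\qquad O\hat\Xi O^\top=\Xi+O_p(m^{-1/2}),$$
where $\mathcal H_0$ has columns $h_{x_s}(W)u_s$. By Lemma 4.2,
$$O_XMO_Y^\top=\Theta_X^{1/2}U_X^\top U_Y\Theta_Y^{1/2}+O_p(m^{-1/2}).$$
Up to $O_p(m^{-1/2})$, it follows that
$$\begin{aligned}O_X\mathbf AO_X^\top&=-\Theta_X^{1/2}U_X^\top(I-\Pi_Y)U_X\Theta_X^{1/2},\\ O_X(\mathbf S-\mathbf A)O_X^\top&=\Theta_X^{1/2}U_X^\top(P_Y^{-1}-P_X^{-1})U_X\Theta_X^{1/2}.\end{aligned}$$
We have $\|U_X^\top(I-\Pi_Y)U_X\|=\|\Pi_X-\Pi_Y\|^2$. With probability tending to one $\hat\Gamma$ is positive definite and bounded, so $T\ge c_0m(\|\mathbf A\|^2+\|\mathbf S\|^2)$. The claim follows. ∎
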